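# The Price of Splitting for HJ-Prox via a Determinantal Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact proximal operators, the way an objective is split does not affect the problem being solved. With HJ-Prox it does, because each summand is smoothed separately. We call the resulting increase in the effective objective the price of splitting, and we ask whether the Jacobians of the two HJ-Prox calls reveal its size. For quadratics, the price is a log-determinant of these Jacobians. We prove that for arbitrary convex functions it is at least an absolute constant times the same log-determinant with its linear term removed. The linear term cannot be kept. We also give an upper bound of matching order when the log-determinant is proportional to the dimension, and we show that a small price forces approximate orthogonal separability. For indicator functions, the result strengthens the Gaussian correlation inequality by a factor that can be exponential in the dimension.

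**Keywords:** Proximal, Operator Splitting, Hamilton–Jacobi, Gaussian Correlation, Log-Concavity, Stability

## 1. Introduction

Splitting algorithms minimize $f+g$ by treating the two terms one at a time. Di, Chi, and Wu Fung [10, 11] analyzed such algorithms when each proximal step is replaced by HJ-Prox, the Gaussian average of Osher, Heaton, and Wu Fung [22]. Their analysis sends a temperature $\delta$ to zero. At positive temperature, however, HJ-Prox is the exact proximal operator of a smoothed function $Sf$. A split method therefore minimizes $Sf+Sg$, whereas an unsplit method minimizes $S(f+g)$.

In this work, we ask: *how far apart are these two objectives, and can the gap be detected from the two HJ-Prox calls alone?* Our main contribution is a lower bound on the gap in terms of the Jacobians of those calls. Its constant is independent of the dimension, and it requires no smoothness or symmetry. The bound also yields a new quantitative form of the Gaussian correlation inequality.

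## 2. Background

We consider the problem
$$\min_x\ f(x)+g(x).$$
Throughout, $f,g:\mathbb R^n\to(-\infty,\infty]$ are convex and lower semicontinuous (LSC). We write $\Omega_f$ for the interior of the domain of $f$ and assume that $\Omega=\Omega_f\cap\Omega_g$ is nonempty. The standard Gaussian measure is denoted by $\gamma$, and all expectations are exact.

### 2.1 HJ-Prox and Its Effective Objective

For $t,\delta>0$, HJ-Prox is
$$\operatorname{prox}^\delta_{tf}(z)=\frac{\mathbb E_{y\sim\mathcal N(z,\delta tI)}[\,y\,e^{-f(y)/\delta}]}{\mathbb E_{y\sim\mathcal N(z,\delta tI)}[\,e^{-f(y)/\delta}]}.\tag{1}$$
Define the *effective objective*
$$Sf(x)=\sup_{p\in\mathbb R^n}\Big\{-\delta\log \mathbb E_{y\sim\mathcal N(x,\delta tI)}\,e^{-(f(y)-\langle p,y-x\rangle)/\delta}\Big\}.\tag{2}$$
Gribonval [12] observed that posterior means such as (1) are proximal maps. The following description is known; see Darbon and Langlois [7] and Naldi et al. [21].

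**Proposition 1 (Effective Objective).** *The function $Sf$ is convex and LSC, satisfies $Sf\ge f$, and is smooth on its domain, which is $\Omega_f$. Moreover, $\operatorname{prox}^\delta_{tf}=\operatorname{prox}_{tSf}$, and this map is a diffeomorphism from $\mathbb R^n$ onto $\Omega_f$.*

Given $x\in\Omega_f$, consider the call (1) whose output is $x$. Let $\mu_f$ be the law of $(y-x)/\sqrt{\delta t}$ under the weighted distribution of that call. The Jacobian of the call is
$$J_f=\operatorname{Cov}(\mu_f)=(I+t\nabla^2Sf(x))^{-1},\qquad 0\prec J_f\preceq I.\tag{3}$$
It can therefore be estimated from the samples and weights already used to evaluate (1).

### 2.2 Gaussian Correlation

Royen [24] proved that $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ for symmetric convex sets. Milman [18] gave another proof. Nakamura and Tsuji [20] extended the inequality to sets with Gaussian barycenter at the origin and identified the equality cases. Courtade [6] recently proved an entropic version using convex-order minorants.

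Two refinements are closest to ours. For symmetric sets, De, Nadimpalli, and Servedio [8] obtained an additive remainder of order $a/\log^2(e/a)$. Here $a$ is the inner product of the degree-two Hermite coefficients of the indicators. Since $a\le\frac n2\gamma(K_1)\gamma(K_2)$, even a remainder of order $a$ would improve the product bound by a factor of only $O(n)$. Milman, Nakamura, and Tsuji [19] gained the factor $1/\gamma(K_1+K_2)$, which helps when the Minkowski sum is small. Section 4 gives sets for which our gain is exponential and neither of these gains is.

## 3. The Price of HJ-Prox-based Splitting

Define the *price of splitting* at $x\in\Omega$ by
$$\Delta(x)=Sf(x)+Sg(x)-S(f+g)(x).$$
Our lower bound on $\Delta$ uses two existing results. Proofs are collected in the appendices.

The first result gives the sign of $\Delta$. It is the functional counterpart of Courtade's entropic inequality [6], and we do not claim it as new. Appendix A gives a short proof by the maximum principle.

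**Theorem 2 (Sum Rule).** $S(f+g)\le Sf+Sg$.

It follows that the price controls how far splitting moves a proximal step. Let $x=\operatorname{prox}^\delta_{t(f+g)}(z)$ and $x'=\operatorname{prox}_{t(Sf+Sg)}(z)$. Adding the strong convexity inequalities of the two proximal problems gives
$$\|x-x'\|^2\le t\big(\Delta(x)-\Delta(x')\big)\le t\Delta(x).$$

The second result is due to Letwin [16, Theorem 1.2]. We state it after a linear change of variables.

**Theorem 3 (Variance of Quadratic Forms).** *If $Y$ is a centered log-concave random vector with covariance $\Sigma\succ0$ and $M$ is symmetric, then*
$$\operatorname{Var}\langle MY,Y\rangle\le 8\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_F^2 .$$

We now state our results. At a point $x\in\Omega$, set
$$A=I-J_f,\qquad B=I-J_g,\qquad \ell=-\log\det(I-AB),\qquad \tau=\operatorname{tr}(AB).$$
The matrices $A$ and $B$ record the directions in which the two calls contract. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $AB$ lie in $[0,1)$ and measure the overlap of these directions. For quadratic $f$ and $g$, one has $\Delta=\delta\ell/2$ (Section 4).

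**Theorem 4 (Determinantal Lower Bound).** *For all $t,\delta>0$ and $x\in\Omega$,*
$$\frac{\Delta(x)}{\delta}\ \ge\ 10^{-4}(\ell-\tau)\ =\ 10^{-4}\sum_{k\ge2}\frac{\operatorname{tr}\big((AB)^k\big)}{k}.$$

The proof applies Theorem 2 twice, first with a perturbed Gaussian covariance and then at randomly perturbed points. The unknown Jacobian of the unsplit call enters the two estimates with opposite signs and cancels. Theorem 3 keeps the error terms independent of the dimension.

When the overlap is large, the quadratic formula gives the correct order for all convex functions.

**Theorem 5 (Two-Sided Bound).** *There are absolute constants $c,C>0$ such that*
$$\frac\ell2-\tau\ \le\ \frac{\Delta(x)}\delta\ \le\ \frac\ell2+Cn .$$
*If $\ell\ge\varepsilon n$ for some $\varepsilon\in(0,1]$, then $c\,\varepsilon\ell\le\Delta(x)/\delta\le C\ell/\varepsilon$.*

A small price forces the two terms to act on nearly orthogonal variables. Below, $W_2$ is the quadratic Wasserstein distance. For a subspace $E$, we write $\Pi_E$ for its orthogonal projection and $\gamma_E$ for its standard Gaussian measure.

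**Theorem 6 (Nearly Free Splittings).** *For each $x\in\Omega$, there are a subspace $E$ and probability measures $\nu$ on $E$ and $\nu'$ on $E^\perp$ such that*
$$W_2^2(\mu_f,\nu\otimes\gamma_{E^\perp})+W_2^2(\mu_g,\gamma_E\otimes\nu')\le 20\,n\left(\frac{\Delta(x)}{n\delta}\right)^{1/4}.$$
*Moreover, $\Delta$ vanishes at some point if and only if, after affine functions are subtracted, $f=f\circ\Pi_E$ and $g=g\circ\Pi_{E^\perp}$ for some subspace $E$. In that case, $\Delta\equiv0$ for all $t,\delta$.*

These results apply directly to Douglas–Rachford splitting with HJ-Prox at fixed $t$ and $\delta$. Suppose $f+g$ is coercive. By Proposition 1 and [17], the outputs of both calls converge to a minimizer $x_\star$ of $Sf+Sg$. Their limiting covariances determine $\ell$ and $\tau$ at $x_\star$, and
$$\min(Sf+Sg)-\min S(f+g)\ \ge\ \Delta(x_\star)\ \ge\ 10^{-4}\delta(\ell-\tau).$$

Finally, take $t=\delta=1$ and let $f,g$ be convex indicator functions. If a set $K$ has Gaussian barycenter zero, then $p=0$ is optimal in (2) at $x=0$, with value $-\log\gamma(K)$. For the intersection of two such sets, $p=0$ still gives a lower bound. Thus $\Delta(0)\le\log\frac{\gamma(K_1\cap K_2)}{\gamma(K_1)\gamma(K_2)}$, which proves the following.

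**Corollary 7 (Determinantal Gaussian Correlation).** *Let $K_1,K_2$ be closed convex sets with nonempty interiors and Gaussian barycenters at the origin. Let $\Sigma_i$ be the covariance of $\gamma$ conditioned on $K_i$, and set $\Gamma=(I-\Sigma_1)(I-\Sigma_2)$. Then*
$$\gamma(K_1\cap K_2)\ \ge\ \gamma(K_1)\gamma(K_2)\,\big[e^{\operatorname{tr}\Gamma}\det(I-\Gamma)\big]^{-1/10^4}\ \ge\ \gamma(K_1)\gamma(K_2)\,e^{\operatorname{tr}(\Gamma^2)/20000}.$$
*If $\gamma(K_1\cap K_2)\le e^{\varepsilon n}\gamma(K_1)\gamma(K_2)$, then the conditioned measures satisfy the estimate in Theorem 6 with right-hand side $20n\varepsilon^{1/4}$.*

The last assertion is a stable version of the equality case in [20], and it remains informative when the inequality is off by an exponential factor.

## 4. Examples

**Quadratics.** Let $f(x)=\frac12\langle Px,x\rangle$ and $g(x)=\frac12\langle Qx,x\rangle$ with $P,Q\succeq0$. Gaussian integration gives $Sf=f+\frac\delta2\log\det(I+tP)$ and $J_f=(I+tP)^{-1}$. For any $f$ and $g$, we have the identity
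$$I-AB=J_f\,(J_f^{-1}+J_g^{-1}-I)\,J_g.\tag{4}$$
Together these give $\Delta=\delta\ell/2$. Hence the coefficient $1/2$ in Theorem 5 is exact. Theorem 4 is sharp up to a constant when the nonzero $\lambda_i$ are bounded away from zero.

**Sparse group LASSO.** Let $f$ and $g$ be norms, such as the two penalties in the sparse group LASSO experiment of [10]. Fix $t$ and $x=0$, and let $\delta\to0$. Substituting $y=\delta y'$ shows that $J_f/\delta$ and $J_g/\delta$ have positive definite limits. Theorem 5 gives
$$\Delta(0)=\tfrac n2\,\delta\log(1/\delta)+O(\delta).$$
The same substitution gives the same expansion for $S(f+g)(0)$. At this common kink, splitting asymptotically doubles the smoothing error.

**Rotated boxes.** Fix $r>0$, and let $K_1=[-r,r]^n$ and $K_2=OK_1$ with $O$ orthogonal. Write $\varphi$ for the standard normal density. Then
$$A=B=\alpha_rI,\qquad \alpha_r=\frac{2r\varphi(r)}{\int_{-r}^r\varphi}>0.$$
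Corollary 7 gains the factor $\exp(\alpha_r^4n/20000)$ for every $O$. By Kashin's theorem [13], some $O$ makes $K_1+K_2$ contain the centered ball of radius $c_0r\sqrt n$, where $c_0>0$ is absolute. For that $O$ and $r\ge2/c_0$, the gain from [19] is at most $4/3$. The gain from [8] is $O(n)$.

**The linear term must be removed.** Let $n=1$ and $t=\delta=1$, and take the indicators of $[-r,r]$ and $[-1,1]$. As $r\to\infty$,
$$\Delta(0)=-\log\gamma([-r,r])\sim \frac{2\varphi(r)}r,\qquad \ell\sim 2\alpha_1 r\varphi(r).$$
Therefore no inequality $\Delta\ge c\,\delta\ell$ holds with an absolute constant $c>0$.

## 5. Limitations and Future Work

We have not optimized the constant $10^{-4}$. A small eigenvalue $\lambda_i$ contributes order $\lambda_i^2$ to Theorem 4. The last example rules out order $\lambda_i$, but we do not determine the best behavior between the two. For symmetric sets of large measure and small overlap, [8] can be stronger than Corollary 7. We also leave open whether $\ell=o(n)$ implies $\Delta=o(n\delta)$.

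The price measures a change of objective, so it does not bound the error of the minimizer from below. For quadratics, it is constant in $x$. Finally, our results do not address the sampling error in estimating the Jacobians.

## 6. Conclusion

At positive temperature, splitting strictly raises the effective objective of HJ-Prox unless the two terms act on orthogonal variables, up to affine functions. The Jacobians of the two calls certify an increase with a dimension-free constant, and they determine its order when the overlap is proportional to the dimension. For convex sets, the same estimate gives a determinantal improvement of the Gaussian correlation inequality and a stability theorem for its equality case.

## Appendix A. Proofs of Proposition 1 and the Sum Rule

By (2), the map $S$ is monotone and commutes with translations and with the addition of affine functions. Replacing $f(y)$ by $f(\sqrt\delta\,y)/\delta$ reduces all statements to $\delta=1$. Define
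$$\Lambda_f(w)=\log\mathbb E_{y\sim\mathcal N(0,tI)}\,e^{\langle w,y\rangle-f(y)}.$$

**Proof of Proposition 1 and (3).** The function $\Lambda_f$ is finite everywhere because $f$ has an affine minorant and $\Omega_f\ne\emptyset$. By the standard theory of exponential families [1, Chapters 8–9], it is smooth, its derivatives are the cumulants of the tilted measures, and $\nabla\Lambda_f$ is a diffeomorphism onto $\Omega_f$.

If $x\notin\Omega_f$, choose $u$ with $\langle u,y-x\rangle<0$ on $\Omega_f$. Then $\Lambda_f(su)-s\langle u,x\rangle\to-\infty$ as $s\to\infty$. Hence the Fenchel conjugate $\Lambda_f^*$ has domain exactly $\Omega_f$, where it is smooth.

Completing the square in (1) and (2) gives
$$\operatorname{prox}^1_{tf}(z)=\nabla\Lambda_f(z/t),\qquad Sf(x)=\Lambda_f^*(x)-\frac{\|x\|^2}{2t}.\tag{5}$$
The Brascamp–Lieb inequality [3] says that a probability measure with log-concave density relative to $\mathcal N(0,tI)$ has covariance at most $tI$. Thus $0\prec\nabla^2\Lambda_f\preceq tI$, and $Sf$ is convex and LSC. By (5), $x=\operatorname{prox}^1_{tf}(z)$ is equivalent to $z=x+t\nabla Sf(x)$. This proves the proximal identity and (3). Choosing $p\in\partial f(x)$ in (2) gives $Sf\ge f$ on $\Omega_f$, and elsewhere $Sf=\infty$. ∎

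**Proof of Theorem 2.** First suppose that $f$ and $g$ are Lipschitz on $\mathbb R^n$, and write $S_t$ and $\Delta_t$ to display the parameter $t$. By the implicit function theorem, $S_tf(x)$ is jointly smooth for $t>0$. At the maximizer defining $\Lambda_f^*(x)$,
$$\partial_t\Lambda_f=-\frac n{2t}+\frac{\|x\|^2+t\operatorname{tr}J_f}{2t^2}.$$
It follows from (3) and (5) that
$$\partial_tS_tf=\tfrac12\Phi_t(\nabla^2S_tf),\qquad \Phi_t(H)=\operatorname{tr}\big(H(I+tH)^{-1}\big).$$
On positive semidefinite matrices, $\Phi_t$ is increasing. It is also subadditive, because $(I+tH+tH')^{-1}$ is bounded above by both $(I+tH)^{-1}$ and $(I+tH')^{-1}$.

Jensen's inequality gives $f(x)\le S_sf(x)\le\mathbb E_{y\sim\mathcal N(x,sI)}f(y)$. Hence $\Delta_s=O(\sqrt s)$ uniformly in $x$. Fix $\varepsilon>0$ and suppose that
$$\Xi(x,s)=\Delta_s(x)+\varepsilon\big(\tfrac12\|x\|^2+ns\big)$$
is negative somewhere on $\mathbb R^n\times(0,t]$. It then attains its minimum on that set. At the minimizer, $\partial_s\Xi\le0$ and
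$$\nabla^2S_s(f+g)\preceq\nabla^2S_sf+\nabla^2S_sg+\varepsilon I.$$
Monotonicity and subadditivity give $\partial_s\Xi\ge\varepsilon n-\frac12\Phi_s(\varepsilon I)>0$, a contradiction. Letting $\varepsilon\to0$ proves the Lipschitz case.

In general, choose Lipschitz convex functions $f_k\uparrow f$ and $g_k\uparrow g$. For fixed $p$, the expression in braces in (2) for $f_k+g_k$ is at most $Sf_k(x)+Sg_k(x)\le Sf(x)+Sg(x)$. Pass to the limit by dominated convergence and take the supremum over $p$. ∎

## Appendix B. Proof of the Determinantal Lower Bound

**Theorem 4, restated.** *At every $x\in\Omega$, we have $\Delta(x)\ge10^{-4}\delta(\ell-\tau)$.*

**Proof.** Replace each function $\phi(y)$ by $\phi(x+\sqrt{\delta t}\,y)/\delta$. This preserves $\mu_f$ and $\mu_g$ and divides the price by $\delta$, so we may assume that $t=\delta=1$ and $x=0$. After adding affine functions, we may also assume that $\mu_f=e^{-f}\gamma$ and $\mu_g=e^{-g}\gamma$. Then $\Lambda_f$, $\Lambda_g$, and their gradients vanish at zero.

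Write $h=f+g$, and let $w_0$ minimize $\Lambda_h$. By (5),
$$\Delta:=\Delta(0)=\Lambda_h(w_0),\qquad J_h=\nabla^2\Lambda_h(w_0).\tag{6}$$
We keep this normalization in Appendices C and D. Define
$$J_*=(J_f^{-1}+J_g^{-1}-I)^{-1},\qquad D=I-J_f-J_g+J_*.$$

### B.1 Perturbing the covariance

**Lemma 8.** *For every $T\succeq0$,*
$$\Delta\ge\tfrac12\operatorname{tr}\big(T(I-J_f-J_g+J_h)\big)-\tfrac54\|T\|_F^2,\tag{7}$$
$$2\Delta\ge\log\det(I+T)-\operatorname{tr}\big(T(J_f+J_g)\big).\tag{8}$$

*Proof.* Put $q(y)=\frac12\langle Ty,y\rangle$. For $\phi\in\{f,g,h\}$ and $s\ge0$, define
$$\Theta_\phi(w,s)=\log\int e^{\langle w,y\rangle-sq(y)}\,d\mu_\phi(y),\qquad \psi_\phi(s)=-\min_w\Theta_\phi(w,s).$$
The minimum is attained because $0\in\Omega$, and the minimizer depends smoothly on $s$. A change of variables gives
$$S\big(\phi\circ(I+T)^{-1/2}\big)(0)=S\phi(0)+\psi_\phi(1)-\tfrac12\log\det(I+T).$$
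Applying Theorem 2 to the composed functions yields
$$\Delta\ge\tfrac12\log\det(I+T)+\psi_h(1)-\psi_f(1)-\psi_g(1).\tag{9}$$
Since $\mu_\phi$ is centered, Jensen's inequality gives $\psi_\phi(1)\le\frac12\operatorname{tr}(TJ_\phi)$. Taking $w=0$ gives $\psi_h(1)\ge0$. These bounds prove (8).

For (7), note that $\psi_h(0)=0$ and $\psi_h'(0)=\frac12\operatorname{tr}(TJ_h)$. For each $s\ge0$, the tilted measure at the minimizing $w$ is centered and has log-concave density relative to $\gamma$. Its covariance is therefore at most $I$. Writing $\Theta=\Theta_h$ and applying Theorem 3 to that measure, we get
$$-\psi_h''(s)=\Theta_{ss}-\Theta_{sw}\Theta_{ww}^{-1}\Theta_{ws}\le\Theta_{ss}=\operatorname{Var}(q)\le2\|T\|_F^2.$$
Hence $\psi_h(1)\ge\frac12\operatorname{tr}(TJ_h)-\|T\|_F^2$. Insert this into (9) and use $\log\det(I+T)\ge\operatorname{tr}T-\frac12\|T\|_F^2$. ∎

### B.2 Perturbing the point

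We need derivative bounds that survive both sums and conjugation. They are in the spirit of the self-concordance estimates in [4, 15]. Call a smooth function $V$ with Hessian $G\succ0$ *$(a,b)$-regular* if, at every point, for all symmetric $M$ and all vectors $u$,
$$\Big|\sum V_{ijk}M_{ij}u_k\Big|\le\sqrt a\,\|G^{1/2}MG^{1/2}\|_F\,\|G^{1/2}u\|,$$
$$\Big|\sum V_{ijkl}M_{ij}M_{kl}\Big|\le b\,\|G^{1/2}MG^{1/2}\|_F^2.$$
Subscripts on $V$ denote partial derivatives. The definition is invariant under invertible linear changes of variables.

Set
$$F=\Lambda_f^*+\Lambda_g^*-\tfrac12\|\cdot\|^2,\qquad U=F^*.$$
The function $F$ is LSC, $1$-strongly convex, and smooth on its open domain $\Omega$. Thus $\nabla F:\Omega\to\mathbb R^n$ is a diffeomorphism, and $U$ is smooth on $\mathbb R^n$ with $0\prec\nabla^2U\preceq I$.

**Lemma 9.** *The functions $\Lambda_f,\Lambda_g,\Lambda_h$ are $(8,6)$-regular, and $U$ is $(32,156)$-regular.*

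*Proof.* For a log-Laplace transform, choose coordinates in which $G=I$ at the given point. Let $Y$ have the corresponding tilted law, recentered. It is log-concave with covariance $I$. The two sums in the definition equal
$$\operatorname{Cov}\big(\langle MY,Y\rangle,\langle u,Y\rangle\big)\quad\text{and}\quad\operatorname{Var}\langle MY,Y\rangle-2\|M\|_F^2.$$
Theorem 3 and Cauchy–Schwarz prove the first claim.

We next show that conjugation takes $(a,b)$-regularity to $(a,b+3a)$-regularity. Choose coordinates with $G=I$ at the given point, and differentiate the identity $\nabla^2V^*(\nabla V)=G^{-1}$. At the corresponding dual point,
$$V^*_{ijk}=-V_{ijk},\qquad V^*_{ijkl}=-V_{ijkl}+\sum_r\big(V_{ijr}V_{klr}+V_{ikr}V_{jlr}+V_{ilr}V_{jkr}\big).$$
After a rotation, $M=\operatorname{diag}(m_i)$, and
$$\sum V^*_{ijkl}M_{ij}M_{kl}=-\sum V_{ijkl}M_{ij}M_{kl}+\sum_r\Big(\sum_i m_iV_{iir}\Big)^2+2\sum_{i,k,r}m_im_kV_{ikr}^2.$$
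The third-order bound shows that the middle term is at most $a\|M\|_F^2$. With $u=e_i$, it also gives $\sum_{k,r}V_{ikr}^2\le a$ for every $i$. Since $2|m_im_k|\le m_i^2+m_k^2$, the last term has absolute value at most $2a\|M\|_F^2$. This proves the conjugation rule.

Consequently, $\Lambda_f^*$ and $\Lambda_g^*$ are $(8,30)$-regular. Both of their Hessians dominate $I$, so each is dominated by $\nabla^2F$. The norms in the definition increase with $G$, and hence $F$ is $(32,60)$-regular. One more conjugation proves the claim for $U$. ∎

**Lemma 10.** *For every $T\succeq0$,*
$$2\Delta\ge\tfrac12\operatorname{tr}\big(T(J_*-J_h)\big)-68\|T\|_F^2.\tag{10}$$

*Proof.* Let $\xi\sim\mathcal N(0,T)$. Suppose $V$ is $(a,b)$-regular on $\mathbb R^n$ with $\nabla^2V\preceq I$. Its derivatives of orders two through four are bounded, by polarization. The heat equation then gives
$$\frac{d^2}{ds^2}\,\mathbb EV(w+\sqrt s\,\xi)=\frac14\,\mathbb E\sum V_{ijkl}(w+\sqrt s\,\xi)\,T_{ij}T_{kl}.$$
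By Taylor's formula in $s$,
$$\Big|\mathbb EV(w+\xi)-V(w)-\tfrac12\operatorname{tr}\big(T\nabla^2V(w)\big)\Big|\le\frac b8\|T\|_F^2.\tag{11}$$

Theorem 2 and (5) give $\Lambda_h^*\le F$, so $U\le\Lambda_h$. Since $F(0)=0$ and $\nabla F(0)=0$, we also have
$$U\ge0,\qquad U(0)=0,\qquad\nabla U(0)=0,\qquad\nabla^2U(0)=J_*.$$
Define $\Psi(w)=\mathbb EU(w+\xi)$ and $\theta(w)=\operatorname{tr}(T\nabla^2U(w))$. Applying (11) to $\Lambda_h$ and using (6) gives
$$\Psi(w_0)\le\mathbb E\Lambda_h(w_0+\xi)\le\Delta+\tfrac12\operatorname{tr}(TJ_h)+\tfrac34\|T\|_F^2.\tag{12}$$

To bound $\Psi(w_0)$ from below, let $\rho(s)=U(sw_0)$. Then
$$\int_0^{1/2}\rho''(s)\,ds\le2\int_0^1(1-s)\rho''(s)\,ds=2U(w_0)\le2\Delta.$$
Lemma 9 gives $|\frac d{ds}\theta(sw_0)|\le\sqrt{32\rho''(s)}\,\|T\|_F$. Integrating over $[0,1/2]$ and applying Cauchy–Schwarz, we obtain
$$\theta(w_0/2)\ge\theta(0)-\sqrt{32\Delta}\,\|T\|_F\ge\theta(0)-\Delta-8\|T\|_F^2.$$
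Now use the convexity of $\Psi$, the bound $U\ge0=U(0)$, and (11) with $b=156$:
$$\begin{aligned}\Psi(w_0)&\ge2\Psi(w_0/2)-\Psi(0)\\&\ge\theta(w_0/2)-\tfrac12\theta(0)-\tfrac{117}2\|T\|_F^2\\&\ge\tfrac12\operatorname{tr}(TJ_*)-\Delta-\tfrac{133}2\|T\|_F^2.\end{aligned}$$
Comparison with (12) proves (10). ∎

Adding (7) and (10) eliminates $J_h$:
$$3\Delta\ge\tfrac12\operatorname{tr}(TD)-70\|T\|_F^2.$$
Let $D_+$ be the positive part of the symmetric matrix $D$. The choice $T=D_+/280$ yields
$$\|D_+\|_F^2\le3360\,\Delta.\tag{13}$$

### B.3 Passing to the determinant

**Lemma 11.** *We have $\|D_+\|_F^2\ge(2-\sqrt2)^2\sum_i\lambda_i^2$. Moreover, the eigenvalues $\sigma_1\le\dots\le\sigma_n$ of $J_f+J_g$ satisfy $\sigma_i\le2(1-\lambda_i)$.*

*Proof.* Define
$$R=\begin{bmatrix}A^{1/2}&B^{1/2}\end{bmatrix},\qquad N=\begin{bmatrix}0&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&0\end{bmatrix}.$$
The eigenvalues of $N$ are $\pm\sqrt{\lambda_i}$, so $I+N\succ0$. We have
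$$J_*^{-1}=I+R\,\operatorname{diag}(J_f,J_g)^{-1}R^\top,\qquad \operatorname{diag}(J_f,J_g)+R^\top R=I+N.$$
The Woodbury identity gives $I-J_*=R(I+N)^{-1}R^\top$. In particular, $X=R(I+N)^{-1/2}$ has operator norm at most one. Since $RR^\top=A+B$ and $I-(I+N)^{-1}=N-N^2(I+N)^{-1}$,
$$D=R\big(I-(I+N)^{-1}\big)R^\top=AB+BA-XN^2X^\top.$$

Let $M=A^{1/2}BA^{1/2}\succeq0$. Then $\|M\|_F^2=\sum_i\lambda_i^2$, and $\|XN^2X^\top\|_F\le\|N^2\|_F=\sqrt2\|M\|_F$. In an orthonormal basis where $A=\operatorname{diag}(a_i)$,
$$\operatorname{tr}\big(M(AB+BA)\big)=\sum_{i,j}\sqrt{a_ia_j}\,(a_i+a_j)B_{ij}^2\ge2\sum_{i,j}a_ia_jB_{ij}^2=2\|M\|_F^2.$$
Therefore $\|M\|_F\|D_+\|_F\ge\operatorname{tr}(MD)\ge(2-\sqrt2)\|M\|_F^2$, which proves the first claim.

The second claim follows from the matrix arithmetic–geometric mean inequality [2], whose proof here is short. The matrix $R^\top R-2N$ is the Gram matrix of $[A^{1/2}\ \ {-B^{1/2}}]$, so it is positive semidefinite. Hence the $i$th largest eigenvalue of $A+B=RR^\top$ is at least $2\sqrt{\lambda_i}\ge2\lambda_i$. Finally, $J_f+J_g=2I-A-B$. ∎

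Since $(2-\sqrt2)^{-2}<2.92$, Lemma 11 and (13) give
$$\sum_i\lambda_i^2\le9900\,\Delta.\tag{14}$$

Define $\omega(s)=s-1-\log s$ for $0<s\le1$ and $\omega(s)=0$ for $s>1$. This function is nonincreasing. In (8), take $T=\big((J_f+J_g)^{-1}-I\big)_+$. By Lemma 11,
$$2\Delta\ge\sum_i\omega(\sigma_i)\ge\sum_i\omega(2-2\lambda_i).$$

For $0\le\lambda<1$, we claim that
$$-\log(1-\lambda)-\lambda\le\omega(2-2\lambda)+\lambda^2.$$
For $\lambda\le\frac12$, this follows from the power series. For $\lambda>\frac12$, it reduces to $\lambda-\lambda^2\le1-\log2$, which holds because $\lambda-\lambda^2\le\frac14$. Summing over the eigenvalues gives
$$\ell-\tau\le2\Delta+\sum_i\lambda_i^2.\tag{15}$$
Together, (14) and (15) yield $\ell-\tau\le10^4\Delta$, which proves Theorem 4. ∎

## Appendix C. Proof of the Two-Sided Bound

**Theorem 5, restated with $\delta=1$.** *We have $\ell/2-\tau\le\Delta\le\ell/2+Cn$. If $\ell\ge\varepsilon n$ with $0<\varepsilon\le1$, then $c\varepsilon\ell\le\Delta\le C\ell/\varepsilon$.*

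**Proof.** The first lower bound follows from (15) and $\sum_i\lambda_i^2\le\tau$.

For the upper bound, we use the slicing theorem of Klartag and Lehec [14] in its functional form. It states that every log-concave probability density on $\mathbb R^n$ with covariance $\Sigma$ is bounded by $C_0^n(\det\Sigma)^{-1/2}$, where $C_0$ is absolute.

Let $p_f,p_g,p_h,\varphi_n$ be the Lebesgue densities of $\mu_f,\mu_g,\mu_h,\gamma$. By (6), $p_fp_g=e^{\Delta-\langle w_0,\cdot\rangle}\varphi_np_h$. Since $\mu_h$ is centered and $J_h\preceq I$, Jensen's inequality gives
$$\int p_fp_g\ge e^{\Delta}(2\pi e)^{-n/2}.$$
The left side is the density at zero of the difference of independent vectors with laws $\mu_f$ and $\mu_g$. This density is log-concave and has covariance $J_f+J_g$. Hence
$$\Delta\le-\tfrac12\log\det(J_f+J_g)+n\log\big(C_0\sqrt{2\pi e}\big).$$
Comparing $J_f+J_g=J_f(J_f^{-1}+J_g^{-1})J_g$ with (4) shows that $\det(J_f+J_g)\ge\det(I-AB)$. This proves the upper bound.

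Now suppose $\ell\ge\varepsilon n$. The upper bound gives $\Delta\le C\ell/\varepsilon$ after enlarging $C$. The function $\chi(s)=s-1+e^{-s}$ is convex, with $\chi(0)=0$ and $\chi(\varepsilon)\ge\varepsilon^2/3$. Therefore
$$\ell-\tau=\sum_i\chi\big(-\log(1-\lambda_i)\big)\ge n\chi(\ell/n)\ge\frac{\chi(\varepsilon)}{\varepsilon}\,\ell\ge\frac{\varepsilon\ell}3.$$
Theorem 4 completes the proof. ∎

## Appendix D. Proof of Stability and the Equality Case

**Theorem 6, restated with $\delta=1$.** *For some subspace $E$, the squared distances of $\mu_f$ and $\mu_g$ from product measures $\nu\otimes\gamma_{E^\perp}$ and $\gamma_E\otimes\nu'$ sum to at most $20n^{3/4}\Delta^{1/4}$. The price vanishes exactly when $f$ and $g$ act on orthogonal subspaces, up to affine terms.*

**Proof.** Let $E$ be the span of the eigenvectors of $A-B$ with positive eigenvalues. Write $\Pi=\Pi_E$ and $\Pi'=I-\Pi$. The Powers–Størmer inequality [23] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|A-B|$. Combining it with Hölder's inequality and (14) gives
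$$\begin{aligned}\operatorname{tr}(A\Pi')+\operatorname{tr}(B\Pi)&=\tfrac12\operatorname{tr}\big(A+B-|A-B|\big)\\&\le\operatorname{tr}(A^{1/2}B^{1/2})\le\sum_i\sqrt{\lambda_i}\le10\,n^{3/4}\Delta^{1/4}.\end{aligned}\tag{16}$$

To extract a Gaussian factor, we use a transport argument in the spirit of [9]. By Caffarelli's theorem [5], the measure $\mu_f=e^{-f}\gamma$ is the image of $\gamma$ under a $1$-Lipschitz gradient $\mathcal T$ of a convex function. Thus $G=I-\nabla\mathcal T$ satisfies $0\preceq G\preceq I$ almost everywhere. For $Z\sim\gamma$, the Gaussian Poincaré inequality gives
$$J_f\preceq\mathbb E\big[(I-G(Z))^2\big]\preceq I-\mathbb EG(Z).$$
Hence $\mathbb EG\preceq A$. Since $G^2\preceq G$, it follows that $\mathbb E\|G\Pi'\|_F^2\le\operatorname{tr}(A\Pi')$.

The vector
$$Z'=\mathbb E[\,\Pi\mathcal T(Z)\mid\Pi Z\,]+\Pi'Z$$
has a law of the form $\nu\otimes\gamma_{E^\perp}$. Apply the Poincaré inequality to $\Pi\mathcal T(Z)$ conditionally on $\Pi Z$, and also to the centered vector $\Pi'(\mathcal T(Z)-Z)$. This gives
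$$\mathbb E\|\mathcal T(Z)-Z'\|^2\le\mathbb E\|\Pi G\Pi'\|_F^2+\mathbb E\|\Pi'G\|_F^2\le2\operatorname{tr}(A\Pi').$$
The same argument for $g$, with $E$ and $E^\perp$ exchanged, gives the bound $2\operatorname{tr}(B\Pi)$. Adding the two bounds and using (16) proves the stability estimate.

If $\Delta=0$, then $e^{-f}\gamma=\nu\otimes\gamma_{E^\perp}$. For each $v\in E^\perp$, it follows that $f(\cdot+v)=f$ almost everywhere. Two LSC convex functions with full-dimensional domains that agree almost everywhere are equal. Hence $f=f\circ\Pi$, and likewise $g=g\circ\Pi'$. Undoing the normalization restores the affine terms.

Conversely, suppose that $f$ and $g$ have this form up to affine terms. The expectation in (2) for $f+g$ then factors over $E$ and $E^\perp$, and the supremum over $p$ separates. Therefore $S(f+g)=Sf+Sg$ for all $t,\delta>0$. ∎
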